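# The exact cost of uniform tracking for an elliptic PDE with state constraints: a cubic law for Lipschitz targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\|y-y_d\|_{L^\infty}+\frac\kappa2\|u\|_{L^2}^2$ subject to an elliptic equation with distributed control and pointwise state constraints, and determine its asymptotics as $\kappa\to0$. The target $y_d$ is Lipschitz and satisfies the constraints. We assume either that $\nabla y_d$ has bounded variation and the bounds are $C^1$, or that $y_d$ is strictly feasible and is the state of a measure. In the second case, in dimension three and higher, the principal part must be a scalar multiple of a constant matrix.

We prove that accuracy $d$ costs the control energy $(\mathcal C+o(1))/d$, and that the optimal error is $\sqrt{\mathcal C\kappa/2}+o(\sqrt\kappa)$. The constant $\mathcal C$ is a weighted surface integral of the cubed jump of the conormal derivative of $y_d$. For $\mathcal C>0$ we also find the limit distribution of the control energy. If in addition the target is strictly feasible, we find the profile of the control and, up to dimension three, the limit of the Lagrange multipliers.

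**AMS MSC 2020**: 49K20, 49J45, 41A44, 28A75

**Keywords**: Optimal control, $L^\infty$-functional, state constraints, Tikhonov regularization, rectifiability

## 1 Introduction

This work concerns the trade-off between accuracy and control energy in elliptic optimal control with an $L^\infty$-functional. Such a functional is chosen in order to guarantee a tolerance at every point, and one would like to know what a given tolerance costs.

Grund and Rösch [8] reduced problems of this kind to state constrained ones. Prüfert and Schiela [18] admitted additional state constraints and proved convergence of barrier methods for a fixed Tikhonov parameter $\kappa$. Their main test target has a kink along a circle, so no $L^2$-control reaches it. Their experiments show the error decreasing with $\kappa$, but their theory does not address this dependence.

Orders of convergence are available in related settings. For quadratic tracking we refer to [15], and for $L^\infty$ data fitting with attainable exact data to [6, 9]. Interpolation theory estimates trade-offs between Lebesgue and Sobolev norms up to constant factors [10]. Such estimates determine neither the leading term nor the solutions. Exact results for the maximum norm are classical in one variable, beginning with Bernstein's theorem on polynomial approximation of $|x|$ [4]. We are not aware of a counterpart for elliptic control.

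Here we prove one, for the Lipschitz targets of Assumption 2.1. For the Laplacian with a Robin condition and a strictly feasible target with $\nabla y_d\in BV$, it reads

$$\lim_{\kappa\to0}\frac{\|y_\kappa-y_d\|_{L^\infty}^2}{\kappa}=\frac1{36}\int_{\text{kinks}}\big|[\partial_\nu y_d]\big|^3\,ds+\frac19\int_\Gamma|\partial_ny_d+\alpha y_d|^3\,ds .$$

The kinks may be dense, and the Cantor part of $D^2y_d$ does not contribute. A state constraint that touches the target along an interior kink changes the weight exactly when the two slopes of the gap differ by a factor greater than seven.

For the Laplacian the law extends to every strictly feasible Lipschitz state of a measure control. This step uses the solution of the David–Semmes problem in codimension one by Nazarov, Tolsa and Volberg [13].

Cubic jump energies are known from the Aviles–Giga functional [7] and from Poliakovsky's formula for difference quotients of bounded $BV$ functions [17]. These are the closest results in form, and we share with them the use of one-dimensional profiles. The difficulty here is that the tolerance must hold everywhere, including the exceptional set on which no profile fits. We treat this set by duality, using the truncations of Boccardo and Gallouët [5].

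Section 2 fixes the setting. Section 3 provides the dual estimates, the structure of the kink set and the one-dimensional problem. In Section 4 we solve the optimality system approximately and deduce the main theorems. Section 5 contains examples.

## 2 Problem setting

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain, and write $\mathcal H=\mathcal H^{N-1}$. We assume that the boundary $\Gamma$ is $C^{1,1}$ near $\mathcal H$-almost every point. Put

$$\langle Ay,v\rangle=\int_\Omega a\nabla y\cdot\nabla v+a_0yv\,dx+\int_\Gamma\alpha yv\,d\mathcal H .$$

The matrix $a$ is symmetric, uniformly elliptic and Lipschitz. The functions $a_0,\alpha$ are bounded, non-negative and not both zero almost everywhere.

The solution operator $S:u\mapsto y$ of $Ay=u$ is self-adjoint in $L^2(\Omega)$. For $q\ge2$, $q>N/2$, it maps $L^q(\Omega)$ boundedly into a Hölder space on $\overline\Omega$ [16]. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_M$ for the total variation.

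The bounds $y_a,y_b\in C(\overline\Omega)$ are assumed to satisfy the Slater condition

$$y_a+\delta\le S\hat u\le y_b-\delta\quad\text{for some }\hat u\in L^2(\Omega),\ \delta>0. \tag{1}$$

We study the problem of [18],

$$j(\kappa)=\min\Big\{J(y,u)=\|y-y_d\|_\infty+\frac\kappa2\|u\|^2:\ y=Su,\ y_a\le y\le y_b\Big\}. \tag{P}$$

It has a unique solution by the direct method and strict convexity in $u$. The cost of the tolerance $d$ is

$$E(d)=\inf\{\|u\|^2:\ \|Su-y_d\|_\infty\le d,\ y_a\le Su\le y_b\},$$

so that $j(\kappa)=\inf_{d\geq 0}\,(d+\kappa E(d)/2)$.

**Assumption 2.1.** The target $y_d$ is Lipschitz, and $\sigma=Ay_d$ is a finite signed measure on $\overline\Omega$. That is, $\langle Ay_d,v\rangle=\int v\,d\sigma$ for $v\in H^1(\Omega)\cap C(\overline\Omega)$. Moreover, one of the following holds.

- **(A)** $\nabla y_d\in BV(\Omega)$, $y_a,y_b\in C^1(\overline\Omega)$, and $y_a\le y_d\le y_b$.
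- **(B)** $y_a<y_d<y_b$ on $\overline\Omega$. If $N\ge3$, then $a$ is a scalar function times a constant matrix.

**Remark 2.2.** If $\nabla y_d\in BV(\Omega)$, then $Ay_d$ is automatically a measure. Examples are continuous finite element functions, maxima of finitely many smooth functions, and differences of convex functions on $\mathbb R^N$. Case (B) requires nothing of the individual second derivatives.

Assumption 2.1 is in force through Section 4. We call $y_d$ *strictly feasible* if $y_a<y_d<y_b$ on $\overline\Omega$. With the gaps $g_a=y_d-y_a$ and $g_b=y_b-y_d$, a control is admissible for $E(d)$ exactly when $y_d-Su$ belongs to

$$T_d=\{v\in H^1(\Omega):\ -\min(d,g_b)\le v\le\min(d,g_a)\}.$$

Constants $C$ depend only on the data.

## 3 $L^\infty$ optimization in the framework of measures

**Duality.** Let $\mathcal D$ be the space of all $p\in H^1(\Omega)\cap C(\overline\Omega)$ for which

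$$\|Ap\|_M:=\sup\{\langle Ap,v\rangle:\ v\in H^1(\Omega),\ |v|\le1\}$$

is finite. For $0<d\le1$ we put

$$[p]_d=d\,\|Ap\|_M+d^{-1/2}\|p\| .$$

**Lemma 3.1.** *Let $v\in H^1(\Omega)$ and $s,R\ge0$. If $\langle Av,p\rangle\le s\|Ap\|_M+R\|p\|$ for all $p\in\mathcal D$, then there is a control with $\|u\|\le R$ and $\|Su-v\|_\infty\le s$.*

*Proof.* The set $\{Su+w:\|u\|\le R,\ |w|\le s\}$ is convex and weakly compact in $L^2$. If it does not contain $v$, then $(\lambda,v)>R\|S\lambda\|+s\|\lambda\|_{L^1}$ for some $\lambda\in L^2$. By density we may take $\lambda\in L^\infty$. Then $p=S\lambda\in\mathcal D$ contradicts the hypothesis. □

**Interpolation estimates.** We say that a measure $\tau$ on $\overline\Omega$ has *trace constants* $(L,L')$ if

$$\Big|\int v\,d\tau\Big|\le L\|\nabla v\|_{L^1}+L'\|v\|_{L^1}\qquad\forall v\in H^1(\Omega)\cap C(\overline\Omega). \tag{2}$$

Since $y_d$ is Lipschitz, the trace theorem in $W^{1,1}$ shows that $\sigma$ has trace constants $(C,C)$.

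By [12], a positive measure $\mu$ with $\mu(B(x,r))\le Kr^{N-1}$ for all balls satisfies $\int|v|\,d\mu\le C_NK\|\nabla v\|_{L^1}$ for $v\in C_c^1(\mathbb R^N)$. Extension and a partition of unity at scale $r_0$ therefore give

$$|\tau|(B(x,r))\le Kr^{N-1}\ \ \forall x,\ \forall r\le r_0\quad\Longrightarrow\quad\text{(2) holds with }L=CK\text{ and some }L'. \tag{3}$$

**Lemma 3.2.** *Let $p\in\mathcal D$ and $0<d\le1$. If $\tau$ satisfies (2), then*

$$\Big|\int p\,d\tau\Big|\le C\Big((L^2\|\tau\|_M)^{1/3}+L'\sqrt d\Big)[p]_d. \tag{4}$$

*For bounded vector fields $F$,*

$$\int_\Omega|F||\nabla p|\le C\big(\|F\|_\infty\|F\|\,\|Ap\|_M\|p\|\big)^{1/2}\le C\Big(\frac{\|F\|_\infty\|F\|}{\sqrt d}\Big)^{1/2}[p]_d. \tag{5}$$

*For bounded $v\in H^1(\Omega)$,*

$$\Big|\langle Av,p\rangle-\int_\Omega a\nabla v\cdot\nabla p\Big|\le C\|v\|_\infty[p]_d. \tag{6}$$

*Proof.* Put $X=\|Ap\|_M$ and $Y=\|p\|$. For $T>0$ let $p_T$ be the truncation of $p$ at $\pm T$. We test $Ap$ with $p_T$ and with $\operatorname{sign}(p)(1/T-1/|p|)^+$. The lower order terms are non-negative, so

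$$\int_{|p|\le T}|\nabla p|^2\le CTX,\qquad\int_{|p|>T}\frac{|\nabla p|^2}{p^2}\le\frac{CX}T .$$

The second bound and the Cauchy–Schwarz inequality yield $\int_{|p|>T}|\nabla p|\le C(X/T)^{1/2}Y$. Splitting $p=p_T+(p-p_T)$, we obtain

$$\Big|\int p\,d\tau\Big|\le T\|\tau\|_M+CL(X/T)^{1/2}Y+CL'Y,$$

$$\int_\Omega|F||\nabla p|\le C\|F\|(TX)^{1/2}+C\|F\|_\infty(X/T)^{1/2}Y .$$

Now minimize over $T$, and use $X^{1/3}Y^{2/3}\le[p]_d$ and $(XY)^{1/2}\le d^{-1/4}[p]_d$. This gives (4) and (5). Estimate (6) is (4) for $\tau=a_0v\,dx+\alpha v\,\mathcal H|_\Gamma$. □

**The kink set.** Define

$$\Sigma=\Big\{x\in\overline\Omega:\ \limsup_{r\to0}r^{1-N}|\sigma|(B(x,r))>0\Big\}.$$

In case (B) we need the following known result. It combines the $Tb$-theorem of [14] with the main theorem of [13], in the way this is done in [3]. For the plane see also [19].

**Theorem 3.3.** *Let $N\ge2$, and let $\mu\ge0$ be a compactly supported measure with $\mu(B(x,r))\le Kr^{N-1}$ for all balls. Let $F$ be a Borel set with $\mathcal H(F)<\infty$ and $\mu(F)>0$. If*

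$$\sup_{r>0}\Big|\int_{|x-t|>r}\frac{x-t}{|x-t|^N}\,d\mu(t)\Big|<\infty\qquad\forall x\in F,$$

*then $F$ contains an $(N-1)$-rectifiable set of positive $\mathcal H$-measure.*

Our measure $\sigma$ is signed, and its positive part need not have a Lipschitz potential. We remove the negative part by solving an obstacle problem.

**Lemma 3.4.** *The set $\Sigma$ is countably $\mathcal H$-rectifiable, and $\sigma|_\Sigma=\theta\,\mathcal H|_\Sigma$ with $\theta$ bounded and non-zero almost everywhere.*

*Proof.* A compact $\mathcal H$-null set has Lipschitz cut-off functions that tend to its indicator boundedly and pointwise, and to zero in $W^{1,1}$. Hence (2) implies $|\sigma|\ll\mathcal H$. By the density theorem [2, Theorem 2.56], $\mathcal H|_\Sigma$ is $\sigma$-finite and absolutely continuous with respect to $|\sigma|$. This gives the representation, with $\theta\ne0$ almost everywhere.

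Rectifiability is trivial for $N=1$. In case (A) it follows from the structure theorem for the $BV$ field $a\nabla y_d$ [2, Chapter 3].

Consider case (B). After a linear change of variables, or in local isothermal coordinates if $N=2$, the matrix $a$ is a Lipschitz scalar $\gamma$. Then $\tau=-\Delta y_d$ equals $\sigma/\gamma$ plus a bounded function. It suffices to show $|\tau|(F)=0$ for every purely unrectifiable Borel set $F\subset\Omega$ with $\mathcal H(F)<\infty$.

Suppose, say, that $\tau^+(F)>0$. At almost every point for $\tau^+|_F$, this measure has arbitrarily small doubling balls, and $\tau^-$ has derivative zero with respect to it. After translation and scaling we may thus assume $\overline{B_2}\subset\Omega$ and

$$\tau^+(F\cap B_1)>2\tau^-(B_2).$$

Take $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_1$. On $B_3$ put $q=9-|x|^2$ and $\psi=\chi y_d+Kq$. For large $K$ we have $-\Delta\psi=\chi\tau+b$ with a bounded function $b\ge0$.

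Let $\psi_k$ arise from $\psi$ by mollifying $\chi y_d$, and let $v_k\in H_0^1(B_3)$ solve the obstacle problem above $\psi_k$. The Lewy–Stampacchia inequality [11] states that $0\le-\Delta v_k\le(-\Delta\psi_k)^+$.

The gradients $\nabla v_k$ are uniformly bounded. On the contact set they equal $\nabla\psi_k$. On $\partial B_3$ the bound follows from $0\le v_k\le K'q$, with $K'$ independent of $k$. Elsewhere it follows from the maximum principle.

In the limit we obtain a Lipschitz function $v\ge\psi$, zero on $\partial B_3$, with

$$0\le\mu:=-\Delta v\le\chi\tau^++b .$$

The non-negative measure $\xi=\chi\tau^++b-\mu$ equals $-\Delta(\psi-v)+\chi\tau^-$. Testing with $q$ gives

$$8\,\xi(B_1)\le2N\int_{B_3}(\psi-v)\,dx+9\tau^-(B_2)\le9\tau^-(B_2).$$

Therefore $\mu(F\cap B_1)\ge\tau^+(F\cap B_1)-\xi(B_1)>0$.

Since $v$ is Lipschitz, $\mu|_{B_2}$ satisfies the growth condition of Theorem 3.3. Its Newtonian potential differs from $v$ by a harmonic function in $B_2$, so it has a bounded gradient in $B_{3/2}$. For $x\in B_1$ and $r<1/2$, the mean of this gradient over $B(x,r)$ is a fixed multiple of the truncated integral in Theorem 3.3, up to $O(r^{1-N}\mu(\overline B(x,r)))$. Thus the theorem applies to $F\cap B_1$, which is a contradiction.

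Finally, by rectifiability, the blow-ups $r^{1-N}\sigma(x+r\,\cdot)$ converge at almost every $x\in\Sigma$ to $\theta(x)$ times the surface measure of a hyperplane. Testing (2) with a bump function of radius $r\to0$ gives $|\theta(x)|\le C$. □

Let $\nu$ be a unit normal of $\Sigma$, pointing inwards on $\Gamma$, and put $a_\nu=a\nu\cdot\nu$. In case (A), $\theta=-a_\nu[\partial_\nu y_d]$ inside $\Omega$, and $\theta=-a\nabla y_d\cdot\nu+\alpha y_d$ is the defect of the Robin condition on $\Gamma$. We set $\theta=0$ off $\Sigma$.

**The cell problem.** Let $M$ be a $C^1$ hypersurface in $\Omega$ or a $C^{1,1}$ piece of $\Gamma$, with normal $\nu$. Put $I=\mathbb R$ in the first case and $I=[0,\infty)$ in the second. For almost every $x\in M$ there are functions $h_x,\ell_x:I\to[0,1]$ such that

$$\min\Big(1,\frac{g_a(x+d\xi)}d\Big)\to h_x(\xi\cdot\nu),\qquad\min\Big(1,\frac{g_b(x+d\xi)}d\Big)\to\ell_x(\xi\cdot\nu) \tag{7}$$

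locally uniformly in $\xi$ as $d\to0$.

Indeed, the limit is $1$ if the gap is positive at $x$. Otherwise we are in case (A), and the gradient of the gap has one-sided traces. The blow-up of the gap is then linear on each side of the tangent plane. Being non-negative, it depends only on $\xi\cdot\nu$.

By (1), at least one of $h_x,\ell_x$ is identically $1$. We call $x$ *free* if both are. Define

$$c(x)=\min\Big\{\int_IU^2:\ -a_\nu W''=\theta\delta_0-U,\quad-\ell_x\le W\le h_x\Big\}. \tag{8}$$

The equation means $\int_Ia_\nu W'P'=\theta P(0)-\int_IUP$ for all $P\in C_c^\infty(\mathbb R)$. We set

$$\mathfrak m=c\,\mathcal H|_\Sigma,\qquad\mathcal C=\int_\Sigma c\,d\mathcal H .$$

**Lemma 3.5.** *Almost everywhere on $\Sigma$ we have $c=\varphi|\theta|^3/a_\nu$ with $\frac1{18}\le\varphi\le\frac49$.*

*(i) At free points, $\varphi=\frac1{18}$ in $\Omega$ and $\varphi=\frac29$ on $\Gamma$. With $n=2$ in $\Omega$ and $n=1$ on $\Gamma$, the minimizer is*

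$$U_x=\frac{\theta|\theta|}{3n^2a_\nu}\,t,\qquad W_x=\operatorname{sign}(\theta)(2t^3-1),\qquad t(\zeta)=\Big(1-\frac{|\theta||\zeta|}{6na_\nu}\Big)^+. \tag{9}$$

*(ii) Suppose that a gap vanishes at $x\in\Omega$ and grows with slopes $\beta_+\ge\beta_-\ge0$ on the two sides. Then $\varphi=\frac1{18}$ if and only if $\beta_+\le7\beta_-$. If $\beta_-=0$, then $\varphi=\frac49(3-2\sqrt2)$.*

*Proof.* By symmetry let $\theta>0$. Suppose that $W'(0+)=-s<0$ and $W\ge W(0)-D$ on $[0,\infty)$. With $L=3D/s$, Taylor's formula gives $2D\le\int_0^L(L-\zeta)W''\,d\zeta$. By the Cauchy–Schwarz inequality,

$$\int_0^\infty|W''|^2\ge\frac{4s^3}{9D}.$$

Equality holds exactly for $W=W(0)-D+D((1-\zeta/L)^+)^3$. This is the classical profile of a beam meeting an obstacle, cf. [1, Example 3.1].

On $\Gamma$ we have $s=\theta/a_\nu$. In $\Omega$ the two slopes add up to $\theta/a_\nu$. If drops $D_\pm$ are allowed on the two sides, the best splitting has slopes proportional to $\sqrt{D_\pm}$ and gives

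$$\varphi=\tfrac49\big(\sqrt{D_+}+\sqrt{D_-}\big)^{-2}.$$

A drop of $1$ is always possible, a drop above $2$ never is, and $2$ is possible at free points. This proves the bounds and (i).

In (ii) we have $h_x=1$, $\ell_x=\min(1,\beta_\pm|\zeta|)$ and $\beta_++\beta_-=\theta/a_\nu$. The unique free minimizer is admissible if and only if

$$2t^3-1+12\frac{\beta_-}{\beta_++\beta_-}(1-t)\ge0\qquad\forall t\in[0,1].$$

When the fraction equals $1/8$, this convex function has a double zero at $t=1/2$. This gives the threshold. If $\beta_-=0$, the largest drops are $2$ and $1$, and the corresponding profile is admissible. □

**Lemma 3.6.** *For almost every $x\in\Sigma$ and every $\varepsilon\in(0,1)$ there are a compactly supported pair $(W,U)$ admissible in (8) and a function $P\in C_c^\infty(\mathbb R)$, even if $x\in\Gamma$, such that, with $\Lambda=-a_\nu P''$,*

$$\int_IU^2\le c+\varepsilon|\theta|,\qquad\int_I(U-P)^2+\int_I\big((h_x-W)\Lambda^++(\ell_x+W)\Lambda^-\big)\le\varepsilon|\theta|,$$

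$$|W'|\le C,\qquad\int_I(|\Lambda|+P^2)\le C|\theta| .$$

*At free points we can also arrange that $P$ is even and*

$$\int_I|W'|^2\le C|\theta|,\qquad\Big|\int_IW\Lambda-\frac c2\Big|+\int_I(P-U_x)^2\le\varepsilon|\theta| .$$

*Proof.* For bounded $W$, the supremum over $P$ of $2\theta P(0)-2\int W\Lambda-\int P^2$ equals $\int U^2$ if $W$ solves the equation in (8) with $U\in L^2$. Otherwise it is infinite. The set $\{-\ell_x\le W\le h_x\}$ is weak\* compact. So the minimum in (8) is attained, and the minimax theorem gives

$$c=\sup_P\Big(2\theta P(0)-2\int_I(h_x\Lambda^++\ell_x\Lambda^-)-\int_IP^2\Big).$$

In particular $c$ is measurable in $x$.

Choose $P$ nearly optimal, and multiply the minimizer of (8) by a wide cut-off function. This preserves admissibility. It changes the energy arbitrarily little, because $W$ and $W'$ are bounded. The bound $|W'|\le C$ follows from $|W|\le1$ and $\int U^2\le C$.

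Since $\theta P(0)=\int W\Lambda+\int UP$, the difference of the primal and dual values is

$$\int_I(U-P)^2+2\int_I\big((h_x-W)\Lambda^++(\ell_x+W)\Lambda^-\big).$$

This proves the first line of estimates, and $\int P^2\le C|\theta|$.

Next, $\int_I\Lambda=0$ and one of $h_x,\ell_x$ equals $1$. Hence

$$\tfrac12\int_I|\Lambda|\le\int_I(h_x\Lambda^++\ell_x\Lambda^-)\le\theta P(0)+C|\theta| .$$

Testing the equation of the profile with bounds $\pm\frac14$ by $P$ gives $\theta P(0)\le\frac14\int|\Lambda|+C|\theta|$. This bounds $\int|\Lambda|$.

At a free point, let $P$ be an even mollification of $U_x$, and let $W$ be a sufficiently wide cut-off of $W_x$. The remaining assertions follow from (9) and $\theta U_x(0)=3c/2$. □

## 4 Approximate optimality conditions and the cubic law

We now construct an approximate error $w_d$ and a function $p_d$ that serves as both control and adjoint state. Conditions (a), (b), (c) below express feasibility, the state equation and complementarity.

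**Proposition 4.1.** *Let $\omega\in(0,1)$. For all sufficiently small $d$ there are a Lipschitz function $w_d$ and $p_d\in\mathcal D$ with the following properties, where $C$ is independent of $\omega$.*

*(a) $|w_d|\le d$ and $-g_b-\omega d\le w_d\le g_a+\omega d$.*

*(b) $|\langle A(y_d-w_d),q\rangle-(p_d,q)|\le\omega[q]_d$ for all $q\in\mathcal D$.*

*(c) $[p_d]_d\le C/d$, and $\langle Ap_d,v-w_d\rangle\le\omega/d$ for all $v\in T_d$.*

*(d) $\limsup_{d\to0}|d\int\psi p_d^2\,dx-\int\psi\,d\mathfrak m|\le\omega\|\psi\|_\infty$ for $\psi\in C(\overline\Omega)$.*

*If $y_d$ is strictly feasible, then in addition:*

*(e) $|\nabla w_d|\le C$, $\|\nabla w_d\|^2\le Cd$, and for $\psi\in C^1(\overline\Omega)$,*

$$\limsup_{d\to0}\Big|d\langle Ap_d,\psi w_d\rangle-\frac12\int\psi\,d\mathfrak m\Big|\le\omega\|\psi\|_\infty .$$

*(f) For every compact $C^2$ hypersurface $M'\subset\Omega$ and every $R>0$, with $U_x=0$ off $\Sigma$,*

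$$\limsup_{d\to0}\int_{M'}\int_{-R}^R|d\,p_d(x+d\zeta\nu)-U_x(\zeta)|^2\,d\zeta\,d\mathcal H\le\omega .$$

*Proof.* Let $\varepsilon\in(0,1)$. We prove the assertions with $C\varepsilon^{1/4}$ in place of $\omega$.

*Step 1: one ball.* By Lemma 3.4, countably many hypersurfaces $M$ as in (7) cover almost all of $\Sigma$. Almost every $x_0\in\Sigma\cap M$ has the following two properties:

- It is a Lebesgue point, for $\mathcal H|_M$, of $\theta$, of $c$, and of $x\mapsto(h_x,\ell_x)$ in the uniform norm on each bounded interval.
- $|\sigma|(B(x_0,r)\setminus M)=o(r^{N-1})$.

Fix such a point, and take $W,U,P,\Lambda$ from Lemma 3.6. Near $x_0$ write $M=\{\rho=0\}$ with $\rho\in C^1$ and $\nabla\rho(x_0)=\nu_0:=\nu(x_0)$.

If $x_0\in\Gamma$, take $\rho\in C^{1,1}$ and put $\rho_d=\rho$. Otherwise let $\rho_d$ be an even mollification of $\rho$ at scale $d$. In both cases

$$\rho_d-\rho=o(d),\qquad\nabla\rho_d-\nabla\rho=o(1),\qquad D^2\rho_d=o(1/d)$$

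uniformly.

Let $B=\overline B(x_0,r)$. Choose a smooth function $0\le\eta\le1$, supported in the interior of $B$, with $\int_{M\cap B}(1-\eta)\,d\mathcal H=o(r^{N-1})$. Put $k=a(x_0)\nu_0\cdot\nabla\rho/a_\nu(x_0)$, so that $k(x_0)=1$, and define

$$w=d\,\eta W(\rho/d),\qquad u=\frac{\eta k}dU(\rho/d),\qquad p=\frac\eta dP(\rho_d/d),$$

$$G=\eta W'(\rho/d)\,a(x_0)\nu_0,\qquad\sigma_B=\theta(x_0)\frac{\eta k}{|\nabla\rho|}\mathcal H|_M .$$

For small $r$, and then small $d$, we have $|\nabla w|+|G|\le C$. Integration by parts on each side of $M$, with the equation in (8), gives

$$\int_\Omega G\cdot\nabla q=\int q\,d\sigma_B-(u,q)+O(\|q\|), \tag{10}$$

where the last constant does not depend on $d$. Integration by parts also gives, uniformly for $v\in H^1$ with $|v|\le1$,

$$\langle Ap,v\rangle=\int_\Omega\lambda v\,dx+o(d^{-2}),\qquad\lambda=\frac\eta{d^3}\,\frac{a\nabla\rho\cdot\nabla\rho}{a_\nu(x_0)}\,\Lambda(\rho/d). \tag{11}$$

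Indeed, the omitted volume terms are $o(d^{-3})$ on a layer of volume $O(d)$. The boundary terms are $O(1/d)$, since $P'(0)=0$ when $x_0\in\Gamma$. For $v\in T_d$ it follows that

$$\langle Ap,v-w\rangle\le\int_\Omega(\min(d,g_a)-w)\lambda^++(\min(d,g_b)+w)\lambda^-\,dx+o(1/d).$$

All layer integrals are evaluated by one formula. Let $\Phi(x,\zeta,h,\ell)$ be measurable in $\zeta$, continuous in the other variables, zero for $x\notin\operatorname{supp}\eta$, and bounded by a compactly supported integrable function of $\zeta$. Using $\rho$ as a coordinate, (7) and dominated convergence give

$$\frac1d\int_\Omega\Phi\Big(x,\frac\rho d,\min\big(1,\tfrac{g_a}d\big),\min\big(1,\tfrac{g_b}d\big)\Big)dx\ \to\ \int_M\int_I\Phi\Big(x,\zeta,h_x\big(\tfrac\zeta{|\nabla\rho|}\big),\ell_x\big(\tfrac\zeta{|\nabla\rho|}\big)\Big)\frac{d\zeta\,d\mathcal H}{|\nabla\rho|}.$$

We first let $d\to0$ and then $r\to0$. By the choice of $x_0$ and $\eta$, each right-hand side used below, divided by $\mathcal H(M\cap B)$, tends to the integral over $I$ with $x=x_0$ and $\eta=1$. Also, $m=|\sigma|(B)$ satisfies $m/\mathcal H(M\cap B)\to|\theta(x_0)|>0$.

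Let $Z=\{w>g_a+\varepsilon d\}\cup\{w<-g_b-\varepsilon d\}$. Its indicator is bounded by $\Phi=\varepsilon^{-1}\big((\eta W-h)^++(-\eta W-\ell)^+\big)$, whose limiting integral is zero.

Lemma 3.6 now yields, for every sufficiently small $r$ and then all sufficiently small $d$,

$$\|\sigma|_{\Sigma\cap B}-\sigma_B\|_M\le\varepsilon m,\qquad\|a\nabla w-G\|^2+|Z|\le\varepsilon md, \tag{12}$$

$$\|u-p\|^2\le\frac{C\varepsilon m}d,\qquad d\|p\|^2+d^2\|Ap\|_M\le Cm,\qquad\sup_{v\in T_d}\langle Ap,v-w\rangle\le\frac{C\varepsilon m}d. \tag{13}$$

Moreover, $d\,u^2\,dx$ converges weakly to a measure within $C\varepsilon m$ of $\mathfrak m|_B$ in total variation.

In the strictly feasible case the last part of Lemma 3.6 gives three more facts. First, $\|\nabla w\|^2\le Cmd$. Second, $d\,w\lambda\,dx$ converges weakly to a measure within $C\varepsilon m$ of $\frac12\mathfrak m|_B$. Third, since $U_x\in L^2(I)$ depends continuously on $(\theta,a_\nu)$,

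$$\int_{M\cap B}\big\|\eta(x)P(|\nabla\rho(x)|\,\cdot)-U_x\big\|_{L^2(I)}^2\,d\mathcal H\le C\varepsilon m. \tag{14}$$

*Step 2: covering.* By the Vitali–Besicovitch theorem, finitely many disjoint balls of this kind cover $\Sigma$ up to $|\sigma|$-measure $\varepsilon$. From now on $w,u,p,G,\sigma_0$ denote the sums of the local objects $w,u,p,G,\sigma_B$. The numbers $m$ add up to at most $\|\sigma\|_M$. Hence

$$\|\sigma|_\Sigma-\sigma_0\|_M\le C\varepsilon .$$

The density of $\sigma_0$ is bounded by $C$, and its support lies in finitely many separated, nearly flat graphs. By (3), $\sigma_0$ has trace constants $(C,L'_\varepsilon)$.

By Egorov's theorem there is a set $K\subset\overline\Omega\setminus\Sigma$ with $|\sigma|(\overline\Omega\setminus(\Sigma\cup K))\le\varepsilon$, on which $r^{1-N}|\sigma|(B(x,r))\to0$ uniformly. By (3), $\sigma|_K$ has trace constants $(\varepsilon,L'_\varepsilon)$.

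The remainder $\sigma-\sigma_0-\sigma|_K$ has mass at most $C\varepsilon$ and trace constants $(C,L'_\varepsilon)$. We apply (4) to it and to $\sigma|_K$. For small $d$ we obtain

$$\Big|\int q\,d(\sigma-\sigma_0)\Big|\le C\varepsilon^{1/3}[q]_d\qquad\forall q\in\mathcal D. \tag{15}$$

*Step 3: the state equation.* By (10) and (6),

$$\langle A(y_d-w),q\rangle-(p,q)=\int q\,d(\sigma-\sigma_0)+(u-p,q)-\int_\Omega(a\nabla w-G)\cdot\nabla q+o(1)[q]_d .$$

By (15), (13), (12) and (5), the right-hand side is at most $C\varepsilon^{1/4}[q]_d$ in modulus.

*Step 4: truncation.* Put $p_d=p$ and

$$w_d=\max\big(-g_b-\varepsilon d,\ \min(w,g_a+\varepsilon d)\big).$$

Then (a) holds. For a strictly feasible target, $w_d=w$ when $d$ is small. Otherwise the gaps are Lipschitz, so $\nabla(w-w_d)$ is bounded by $C$ and vanishes outside a set of measure $C\varepsilon d$. By (5) and (6),

$$|\langle A(w-w_d),q\rangle|\le C\varepsilon^{1/4}[q]_d .$$

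Thus Step 3 gives (b), and summing (13) gives (c).

Assertions (d) and (e) follow by summing the weak limits of Step 1, using (13), (11) and $\mathfrak m\le C|\sigma|$.

For (f), the normals of $M'$ and $M$ agree up to sign almost everywhere on $M'\cap M$. So $d\,p_d(x+d\zeta\nu)$ converges boundedly to $\eta(x)P(|\nabla\rho(x)|\zeta)$ at almost every point of each piece $M'\cap M\cap B$, and to zero on the rest of $M'$. The rest has $\mathfrak m$-measure at most $C\varepsilon$, and $\int U_x^2=c(x)$. Now (14) gives (f). □

We call a family of feasible pairs $(y_\kappa,u_\kappa)$ *asymptotically optimal* if $J(y_\kappa,u_\kappa)\le j(\kappa)+o(\sqrt\kappa)$. The solutions of (P) form such a family. We write $d_\kappa=\|y_\kappa-y_d\|_\infty$.

**Theorem 4.2.** *(Cubic law) Under Assumption 2.1,*

$$\lim_{d\to0}d\,E(d)=\mathcal C=\int_\Sigma\varphi\,\frac{|\theta|^3}{a_\nu}\,d\mathcal H,$$

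*with $\varphi$ as in Lemma 3.5. For a strictly feasible target,*

$$\mathcal C=\frac1{18}\int_{\Sigma\cap\Omega}\frac{|\theta|^3}{a_\nu}\,d\mathcal H+\frac29\int_\Gamma\frac{|\theta|^3}{a_\nu}\,d\mathcal H .$$

*For every asymptotically optimal family, as $\kappa\to0$,*

$$\frac{j(\kappa)}{\sqrt\kappa}\to\sqrt{2\mathcal C},\qquad\frac{d_\kappa}{\sqrt\kappa}\to\sqrt{\mathcal C/2},\qquad\sqrt\kappa\,\|u_\kappa\|^2\to\sqrt{2\mathcal C}. \tag{16}$$

*In particular, $d_\kappa=o(\sqrt\kappa)$ if and only if $\mathcal H(\Sigma)=0$.*

*Proof.* By (b) and Lemma 3.1 there is a control $u$ with

$$\|u\|\le\|p_d\|+\omega d^{-1/2},\qquad\|Su-(y_d-w_d)\|_\infty\le\omega d .$$

By (a), $Su$ violates the state constraints by at most $2\omega d$. With $t=2\omega d/\delta$, the control $(1-t)u+t\hat u$ is therefore feasible, and its error is at most $(1+C\omega)d$. Together with (d) this gives

$$\limsup_{d\to0}d\,E(d)\le\mathcal C+C\omega .$$

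Conversely, let $u$ be admissible for $E(d)$, and put $v=y_d-Su\in T_d$. By (b) with $q=p_d$, and by (c),

$$(u,p_d)=\langle A(y_d-w_d),p_d\rangle-\langle Ap_d,v-w_d\rangle\ge\|p_d\|^2-C\omega/d .$$

Consequently

$$0\le d\|u-p_d\|^2\le d\|u\|^2-d\|p_d\|^2+C\omega. \tag{17}$$

By (d), $\liminf dE(d)\ge\mathcal C-C\omega$. Since $\omega$ is arbitrary, the first assertion follows.

Choosing $d=s\sqrt\kappa$ and minimizing over $s>0$ gives $\limsup j(\kappa)/\sqrt\kappa\le\sqrt{2\mathcal C}$. This proves (16) if $\mathcal C=0$. If $\mathcal C>0$, then $0<d_\kappa\to0$, and $s_\kappa=d_\kappa/\sqrt\kappa$ satisfies

$$s_\kappa+\frac{\mathcal C-o(1)}{2s_\kappa}\le\frac{J(y_\kappa,u_\kappa)}{\sqrt\kappa}\le\sqrt{2\mathcal C}+o(1).$$

This forces $s_\kappa\to\sqrt{\mathcal C/2}$, and (16) follows. □

Suppose that $N\le3$, $\mathcal C>0$ and $y_d$ is strictly feasible. For small $\kappa$ the state constraints are inactive at the solution of (P). Its optimality condition is then $\kappa u_\kappa=S^*\lambda_\kappa$, with a measure $\lambda_\kappa$ of total variation one, cf. [8, 18]. The parts $\lambda_\kappa^\pm$ are the multipliers of the two $L^\infty$-constraints, and they are supported in $\{y_d-y_\kappa=\pm d_\kappa\}$.

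**Theorem 4.3.** *(Controls and multipliers) Let Assumption 2.1 hold with $\mathcal C>0$, and let $(y_\kappa,u_\kappa)$ be asymptotically optimal.*

*(i) The probability measures $u_\kappa^2\,dx/\|u_\kappa\|^2$ converge weakly on $\overline\Omega$ to $\mathfrak m/\mathcal C$.*

*(ii) If $y_d$ is strictly feasible, the control has the triangular profile (9). That is, for every compact $C^2$ hypersurface $M'\subset\Omega$ and every $R>0$,*

$$\int_{M'}\int_{-R}^R|d_\kappa u_\kappa(x+d_\kappa\zeta\nu)-U_x(\zeta)|^2\,d\zeta\,d\mathcal H\to0 .$$

*(iii) If $y_d$ is strictly feasible and $N\le3$, the multipliers $\lambda_\kappa^+$ and $\lambda_\kappa^-$ of the solutions of (P) both converge weakly to $\mathfrak m/(2\mathcal C)$.*

*Proof.* Write $d=d_\kappa$. By (16), $d\|u_\kappa\|^2\to\mathcal C$. Hence (17) and (d) give

$$\limsup_{\kappa\to0}d\|u_\kappa-p_d\|^2\le C\omega. \tag{18}$$

Combining this with (d) and letting $\omega\to0$ proves (i). Combining it with (f), in normal coordinates around $M'$, proves (ii).

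For (iii), choose $\lambda^i\in L^\infty(\Omega)$ with $\|\lambda^i\|_{L^1}\le1$ that converge weakly to $\lambda_\kappa$ as measures. Since $S:L^2\to C(\overline\Omega)$ is compact, $S\lambda^i\to\kappa u_\kappa$ in $L^2$. Recall that $\kappa/d^2\to2/\mathcal C$. For small $\kappa$ and large $i$, (c) and (18) show that $q_i=S\lambda^i/\kappa-p_d\in\mathcal D$ satisfies

$$\|Aq_i\|_M\le Cd^{-2},\qquad\|q_i\|\le C\sqrt{\omega/d}.$$

Let $0\le\psi\in C^1(\overline\Omega)$. By (5), (6) and (e),

$$|\langle Aq_i,\psi w_d\rangle|\le C_\psi(\omega^{1/4}/d+1).$$

Since $|w_d|\le d$, we obtain

$$\int\psi\,d|\lambda_\kappa|\ge\frac1d\int\psi w_d\,d\lambda_\kappa=\frac\kappa d\lim_i\langle A(p_d+q_i),\psi w_d\rangle\ge\frac1{\mathcal C}\int\psi\,d\mathfrak m-C_\psi\omega^{1/4}-o(1).$$

Every weak limit of $|\lambda_\kappa|$ thus dominates $\mathfrak m/\mathcal C$. Both are probability measures, so they are equal.

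Finally, (5) and (6), applied to $S\lambda^i/\kappa$ and $\psi$, give $|\int\psi\,d\lambda_\kappa|\le C_\psi\kappa d^{-5/4}\to0$. So $\lambda_\kappa\rightharpoonup0$, and (iii) follows. □

The law persists for semilinear equations, where the problem is no longer convex.

**Corollary 4.4.** *Let Assumption 2.1 hold, let $N\le3$, and let $f\in C^1(\mathbb R)$ be non-decreasing. Replace the state equation in (P) by $Ay+f(y)=u$. Then every family of local solutions satisfies $J/\sqrt\kappa\to\sqrt{2\mathcal C}$ and $d_\kappa/\sqrt\kappa\to\sqrt{\mathcal C/2}$.*

*Proof.* The feasible states form the same convex set as in (P). Differentiation along segments shows that a local solution $\bar y$ minimizes, over this set, the convex functional

$$\|y-y_d\|_\infty+\frac\kappa2\|Ay+r(y)\|^2,\qquad r(y)=f(\bar y)+f'(\bar y)(y-\bar y).$$

The state constraints give $\|r(y)\|\le C$. So the square root of this functional differs from $J(y,Ay)^{1/2}$ by at most $C\sqrt\kappa$. Since $j(\kappa)=O(\sqrt\kappa)$, both its value at $\bar y$ and $J(\bar y,A\bar y)$ equal $j(\kappa)+O(\kappa^{3/4})$. Now apply Theorem 4.2. □

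## 5 Examples

**Example 5.1.** A kink along a circle.

In [18, Example 5.3], $\Omega$ is the unit square, $a$ is the identity and $y_d=(1-20r^2)^+$, where $r$ is the distance from the centre. That example has no state constraints, so we take bounds that are never active. The set $\Sigma$ is the circle of radius $1/\sqrt{20}$, and $|\theta|=\sqrt{80}$. Hence

$$\mathcal C=\frac{160\pi}9,\qquad d_\kappa\sim\frac{\sqrt{80\pi\kappa}}3 .$$

Both multipliers converge to half the uniform distribution on the circle. For $\kappa=10^{-3}$ we can compare with the published values.

| | $\Vert y-y_d\Vert_\infty$ | $\Vert u\Vert$ | $j$ |
|---|---|---|---|
| leading term of (16) | 0.167 | 18.3 | 0.334 |
| [18, Table 1] | 0.176 | 16.2 | 0.307 |

At this value of $\kappa$ the half-width of the layer is about the radius of the circle, so only rough agreement can be expected.

The bound $y_a=-0.1$ of [18, Example 5.4] leaves the asymptotics unchanged. The bound $y_a=0$ changes them, although the target satisfies it. By Lemma 3.5 (ii) it multiplies the asymptotic error by $4-2\sqrt2\approx1.17$.

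**Example 5.2.** The Lipschitz condition cannot be weakened to $W^{1,q}$ for all $q<\infty$.

Let $\Omega$ be a disc in the plane and $A=-\Delta+1$ with the Neumann condition. Let $\sigma$ be $\mathcal H^1$ on a four-corner Cantor set $F\subset\Omega$. This set is purely unrectifiable, and $\sigma(B(x,r))\asymp r$ for $x\in F$ and small $r$.

By (3), $\sigma$ satisfies (2). Hence $y_d=A^{-1}\sigma$ lies in every $W^{1,q}$, $q<\infty$, cf. [18, Theorem 2.2]. Choose bounds for which $y_d$ is strictly feasible. Estimate (4) and Lemma 3.1 give $E(d)\le C/d$ for small $d$.

For a lower bound, let $p$ be the sum of standard bump functions on a maximal disjoint family of balls of radius $r$ centred on $F$. Then

$$\int p\,d\sigma\ge c_0>0,\qquad\|Ap\|_M\le C/r,\qquad\|p\|^2\le Cr .$$

Every control admissible for $E(d)$ satisfies $\int p\,d\sigma\le d\|Ap\|_M+\|u\|\|p\|$. The choice $r=2Cd/c_0$ gives $E(d)\ge c_1/d$ with $c_1>0$.

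Thus $E(d)\asymp1/d$, although $\sigma$ charges no rectifiable curve. For Lipschitz targets in case (B), such measures are excluded by Theorem 3.3.

## Conclusions and Outlook

For the targets of Assumption 2.1, the leading cost of uniform tracking is a surface integral over the kinks of the target and its defect in the boundary condition. When $\mathcal C>0$, a small tolerance $d$ calls for $\kappa\sim2d^2/\mathcal C$. For a strictly feasible target, the control then forms a layer of half-width $12a_\nu d/|\theta|$ along interior kinks. Theorem 4.2 and Theorem 4.3 (i), (ii) apply to every feasible approximation with objective gap $o(\sqrt\kappa)$. In particular they apply to the barrier solutions of [18] once the barrier parameter is small enough.

Several cases remain open. We have not treated targets that violate the state constraints, and we have no rate for the remainder. For $N\ge3$ and general coefficients we needed $\nabla y_d\in BV$. For strictly feasible targets this condition enters only through the rectifiability of $\Sigma$, so a variable coefficient version of Lemma 3.4 would remove it.
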